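# Limits to Detecting Multiple Equilibria in Discrete Games with Persistent Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Paula and Tang (2020) count the equilibria of a dynamic game from three or five periods of data, assuming that unobserved heterogeneity has finite support and satisfies rank conditions. We ask how many periods are needed when one assumes instead that the maximal serial correlation of the state is at most $\rho=1-1/\tau$. Markets are in steady state and observables have finite support. We construct single-equilibrium games that reproduce a multiple-equilibrium panel exactly, and give testable inequalities that show when this becomes impossible. If the true game has finitely many states and positive choice and transition probabilities, detecting distinct equilibria takes $(1+o(1))\log\tau/C^*$ periods as $\rho\to1$, where $C^*$ is a Chernoff information. For adjacent static binary games with covariance at least $v\le 1/48$, and $\rho\ge1/2$, the worst-case number of games needed is of order $\tau\log(1+(v\tau)^{-1/2})$. Under the original rank conditions, with no observed states, exactly two periods are needed.

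## 1 Introduction

Two-step estimators of discrete games pool many markets and presume that all of them play one equilibrium. This presumption is hard to check. A market that keeps behaving differently from the others may be in another equilibrium, or it may be in an unobserved state that changes slowly.

De Paula and Tang (2020), henceforth DT, offer two ways to separate these explanations. Their static test allows general correlation of types within a game but none across games, and it needs two adjacent games. Their dynamic test allows serially correlated heterogeneity with finite support, subject to rank conditions, and it needs three or five periods. Neither covers a Gaussian autoregressive demand shock. This paper asks how far such tests can be extended. We leave the support of the heterogeneity unrestricted and bound only the persistence of the state, by $\rho=1-1/\tau$. We maintain that markets are in steady state and that observables have finite support.

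The first part of the paper concerns dynamic games whose choice probabilities are bounded away from zero. Our main tool is a single-equilibrium game that imitates a given mixture of equilibria exactly for $T$ periods. Its unobserved state contains a label, which is occasionally redrawn from the econometrician's own posterior. Redrawing leaves every $T$-period distribution unchanged, yet it makes the state mix at nearly the fastest rate the data allow.

This construction has two consequences. First, a correlation test detects multiplicity with the fewest possible periods, up to a factor that depends only on the true persistence, as long as that number is small relative to $\tau$ (Proposition 1). Second, we characterize how many equilibria a panel reveals (Propositions 2 and 3). Suppose the true game has finitely many states and positive transition probabilities. Link two equilibria when their Chernoff information is below $\log\tau/T$. As $\rho\to1$, and away from ties, the sharp lower bound on the number of equilibria is the number of connected components. Here different steady states count as different equilibria. In particular, no fixed panel length works for all $\rho$, but the required length grows only logarithmically in $\tau$.

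We also find the shortest panel under the rank conditions of DT, in their model without observed states. Two periods suffice and one does not (Proposition 4).

The second part concerns static binary games. We ask how many adjacent games are needed to detect every alternative whose DT covariance is at least $v$. For $v\le1/48$ and $\rho\ge1/2$, the answer is of order $\sqrt{\tau/v}$ when $v\tau\ge1$, and of order $\tau\log(2/(v\tau))$ otherwise (Proposition 5). The logarithmic rate is therefore not uniform over alternatives.

Section 2 treats dynamic games and Section 3 treats static games. Each discusses the related literature after its results.

**Notation.** We write $W^L\equiv(W_1,\dots,W_L)$. For a random variable $Z$, $\|Z\|\equiv(EZ^2)^{1/2}$ and $\mathrm{sd}(Z)$ is its standard deviation. A finite sequence of outcomes is a *word*. The length of a word $u$ is $|u|$, and $uu'$ denotes concatenation. Logarithms are natural.

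## 2 Periods Needed in Dynamic Games

### 2.1 The model

Finitely many players choose actions $D_t\equiv(D_{i,t})_i$ from finite sets, and discount the future by $\beta\in[0,1)$. They all observe a state $S_t\equiv(X_t,\xi_t)$. The sample reports $W_t\equiv(X_t,D_t)$ for $t\le T$ in many independent markets. The support of $X_t$ is finite, while $\xi_t$ takes values in any standard Borel space.

Given $S_t$, private shocks are independent across players and of the past. The next state is drawn from $f(\cdot\mid S_t,D_t)$. In a Markov perfect equilibrium (MPE), players therefore act independently with choice probabilities $p_i(d_i\mid S_t)$, and

$$\text{given } S_t,\ (W_t,S_{t+1}) \text{ is independent of the past and has a time-invariant law.}\tag{1}$$

An *equilibrium* is an MPE together with a stationary distribution of the state. A data-generating process (DGP) consists of a game, equilibria $m=1,\dots,M$, and selection probabilities $\varphi(m)>0$. Each market draws $m$ once and is observed in the corresponding steady state. Let $P_m$ be the law under equilibrium $m$, and let $\underline\varphi\equiv\min_m\varphi(m)$.

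**Definition 1.** The *persistence* of an equilibrium is the smallest $\rho\ge0$ such that, for every square-integrable $h$,
$$\mathrm{sd}\big(E[h(S_{t+1})\mid S_t]\big)\le\rho\,\mathrm{sd}\big(h(S_{t+1})\big).$$
The persistence of a DGP is the largest persistence of its equilibria.

Persistence is the maximal correlation between $S_t$ and $S_{t+1}$. For a Gaussian first-order autoregression, it is the absolute value of the autoregressive coefficient.

**Assumption 1.** The true DGP has $M\ge2$ equilibria, persistence $\rho_0<1$, and choice probabilities bounded away from zero.

The researcher knows only a bound $\rho\in[\rho_0,1)$. Let $\tau\equiv1/(1-\rho)$.

**Definition 2.** $N_T(\rho)$ is the smallest number of equilibria among DGPs that have persistence at most $\rho$ and imply the true law of $W^T$. The *detection horizon* is $T^*(\rho)\equiv\inf\{T:N_T(\rho)\ge2\}$.

Thus $N_T(\rho)$ is the sharp lower bound on the number of equilibria, and it is nondecreasing in $T$. If $T<T^*(\rho)$, no test of a single equilibrium has power above its size, whatever the number of markets. Upper bounds on $T^*(\rho)$ will come from the following standard inequality.

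**Lemma 1.** *Consider one equilibrium with persistence at most $\rho$. If $U$ is a function of $W^t$ and $V$ is a function of finitely many outcomes dated after $t+k$, then $|\mathrm{Cov}(U,V)|\le\rho^k\,\mathrm{sd}(U)\,\mathrm{sd}(V)$.*

*Proof.* Let $h(S_{t+k+1})\equiv E[V\mid S_{t+k+1}]$. By (1), $\mathrm{Cov}(U,V)=\mathrm{Cov}(U,E[h(S_{t+k+1})\mid S_{t+1}])$. Apply Definition 1 $k$ times, and then the Cauchy–Schwarz inequality. $\square$

### 2.2 Imitating multiple equilibria with one

We first note that any transition law and any interior choice probabilities come from a game. The argument is familiar from Hotz and Miller (1993) and Magnac and Thesmar (2002).

**Lemma 2.** *Fix a transition law $f$ and choice probabilities $p_i$ bounded away from zero. Some game with transition law $f$ has a unique MPE, and its choice probabilities are the $p_i$.*

*Proof.* Give player $i$ the payoff $\log p_i(d_i\mid s)+\epsilon_i^{d_i}$, with independent type-I extreme value shocks centered at zero. The expected maximum of these payoffs is $\log\sum_{d_i}p_i(d_i\mid s)=0$. Against any Markov strategies of the rivals, the zero function therefore solves the integrated Bellman equation. It is the only bounded solution, because the Bellman operator is a contraction. So the best response is myopic, is unique up to ties of probability zero, and has choice probabilities $p_i$. $\square$

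One can add any bounded interaction term to these payoffs and subtract its expectation over the rivals' equilibrium actions. The same strategies then remain an MPE.

Lemma 2 gives $N_1(\rho)=1$: take a game whose state $(m,S)$ is drawn afresh in each period. For longer panels the relevant quantity is

$$\gamma_L\equiv\min_a\frac{E\,\mathrm{Var}(a(m)\mid W^L)}{\mathrm{Var}(a(m))}\in[0,1],$$

where $a$ ranges over nonconstant functions of the selected equilibrium. It is the share of variance that $L$ periods leave unexplained in the most predictable feature of $m$. It is nonincreasing in $L$.

**Lemma 3.** *Let $T\ge2$. Suppose that, given $m$, the process $(S_t,W_t)$ is stationary, satisfies (1), and has persistence at most $\rho_0$. Suppose also that*
$$(1-\rho_0)\,\gamma_{T-1}\ge 12\,T/\tau.\tag{2}$$
*Then there is a stationary process $(S_t^*,W_t)$ that satisfies (1), has persistence at most $\rho$, and has the true law of $W^T$. Its state is $S^*_t=(m_t,S_t,R_t)$, where $R_t$ has finite support. Given this state, $W_t$ is distributed as in equilibrium $m_t$ at $S_t$.*

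*Proof.* **Step 1: construction.** Let $L\equiv T-1$. The record $R_t$ lists the last $k_t$ outcomes before date $t$, where $0\le k_t\le L-1$. In period $t$, draw $(W_t,\tilde S_{t+1})$ as in equilibrium $m_t$ at state $S_t$. Then toss an independent coin that shows heads with probability $1/T$, and make one of three moves.

- *Erase.* On heads, set $S^*_{t+1}=(m_t,\tilde S_{t+1},\emptyset)$.
- *Extend.* On tails with $k_t<L-1$, set $S^*_{t+1}=(m_t,\tilde S_{t+1},R_tW_t)$.
- *Redraw.* On tails with $k_t=L-1$, draw $(m_{t+1},S_{t+1})$ from the true conditional law of $(m,S_{L+1})$ given $W^L=R_tW_t$, and set $R_{t+1}=\emptyset$. For words of probability zero, this law is arbitrary.

The clock $k_t$ is driven by the coins alone. Its stationary probabilities are proportional to $(1-1/T)^k$. The stationary probability of a redraw is therefore

$$\omega=\frac{1/T}{(1+1/L)^L-1}\ge\frac1{2T}.$$

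**Step 2: the law of $W^T$.** Let $H_t\equiv(W_{t-L},\dots,W_{t-1})$, and let $\Lambda$ be the true law of $(m,S_{L+1},W^L)$. Start the clock from its stationary law. Independently draw $(m_1,S_1,H_1)\sim\Lambda$, and let $R_1$ be the last $k_1$ entries of $H_1$.

Condition on $k_1$ and all the coins, and suppose $(m_t,S_t,H_t)\sim\Lambda$. By (1), $(m_t,H_t,W_t,\tilde S_{t+1})$ has the true law of $(m,W^L,W_T,S_{T+1})$. By stationarity, $(m_t,\tilde S_{t+1},H_{t+1})\sim\Lambda$. A redraw resamples the first two coordinates from their conditional law given the third, so it preserves $\Lambda$.

By induction, $(m_t,S_t,H_t)$ has law $\Lambda$ at every date and is independent of the clock. The process is therefore stationary, and $W^T=(H_T,W_T)$ has the true law.

**Step 3: persistence.** Fix a square-integrable $h$. Define
$$g\equiv E[h(S^*_{t+1})\mid S_t^*],\qquad \mathcal E\equiv\|h(S^*_{t+1})-g\|^2,$$
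so that $\mathrm{Var}(h)=\mathrm{Var}(g)+\mathcal E$. Also define
$$h_0\equiv h(m_t,\tilde S_{t+1},\emptyset),\qquad a\equiv E[h_0\mid m_t],\qquad F\equiv g-a,\qquad G\equiv h_0-a.$$

Erasures contribute $\|F-G\|^2/T$ to $\mathcal E$. The variable $G$ has mean zero given $m_t$, and $E[G\mid S_t^*]=E[G\mid m_t,S_t]$. Hence $E[FG]\le\rho_0\|F\|\|G\|$, which gives
$$\|F-G\|^2\ge\tfrac12(1-\rho_0)(\|F\|+\|G\|)^2.$$

Next condition on $S_t^*$, $W_t$ and a redraw. Then $g$ is a constant, while $h(S^*_{t+1})$ has variance $\mathrm{Var}(h_0\mid H_{t+1})$. So redraws contribute at least $\omega\zeta^2$, where $\zeta^2\equiv E\,\mathrm{Var}(h_0\mid H_{t+1})$. Adding the two contributions,

$$\mathcal E\ge\frac{1-\rho_0}{2T}\Big[(\|F\|+\|G\|)^2+\zeta^2\Big]\ge\frac{1-\rho_0}{4T}\big(\|F\|+\|G\|+\zeta\big)^2.\tag{3}$$

The pair $(m_t,H_{t+1})$ has the true law of $(m,W^L)$. By the definition of $\gamma_L$,
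$$\sqrt{\gamma_L}\,\mathrm{sd}(a)\le\|a-E[a\mid H_{t+1}]\|\le\|a-E[h_0\mid H_{t+1}]\|\le\|G\|+\zeta.$$
Since $\mathrm{sd}(g)\le\|F\|+\mathrm{sd}(a)$, we get $\sqrt{\gamma_L}\,\mathrm{sd}(g)\le\|F\|+\|G\|+\zeta$.

With (2) and (3), this yields $\mathrm{Var}(g)\le\tau\mathcal E/3$, and so $\mathrm{Var}(g)\le\frac{\tau}{\tau+3}\mathrm{Var}(h)$. Condition (2) forces $\tau\ge24$. Hence $\frac\tau{\tau+3}\le1-\frac2\tau\le\rho^2$. $\square$

### 2.3 Detecting multiple equilibria

Define $L^*\equiv\min\{L\ge1:\gamma_L<L/\tau\}$.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(i) If $T\ge2$ satisfies (2), the true law of $W^T$ is generated by a game with a unique MPE, in a steady state with persistence at most $\rho$. The heterogeneity in that game has finite support if the true heterogeneity does.*

*(ii) If $T\ge2L$ and $1-2\gamma_L>\rho^{T-2L}$, the true law violates the inequality of Lemma 1 for some statistic computed on the first and on the last $L$ periods.*

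*(iii) Consequently,*
$$\frac{1-\rho_0}{12}\,(L^*-1)\ \le\ \min\{T^*(\rho),\tau\}\ \le\ 6L^*.$$

*Proof.* (i) In Lemma 3, take $(m_t,\xi_t,R_t)$ as the unobserved state. Step 1 defines a transition law given the state and the actions. Given the state, players act independently with the choice probabilities of equilibrium $m_t$. Apply Lemma 2.

(ii) Let $a$ attain $\gamma\equiv\gamma_L$, with mean zero and variance one. Let $U$ and $V$ be the conditional expectations of $a(m)$ given the first and the last $L$ periods. By stationarity, $EU^2=EV^2=E[aU]=E[aV]=1-\gamma$. The residuals $U-(1-\gamma)a$ and $V-(1-\gamma)a$ are orthogonal to $a$, and each has variance $\gamma(1-\gamma)$. Hence $E[UV]\ge(1-\gamma)^2-\gamma(1-\gamma)$, so $\mathrm{Corr}(U,V)\ge1-2\gamma$.

(iii) Let $T\equiv\lfloor(1-\rho_0)(L^*-1)/12\rfloor$. If $T\ge2$, then $\gamma_{T-1}\ge\gamma_{L^*-1}\ge(L^*-1)/\tau$. So (2) holds and $T^*\ge T+1$. If $T\le1$, the same conclusion follows from $T^*\ge2$. Also $L^*-1\le\tau$, because $\gamma_L\le1$. This proves the lower bound.

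The upper bound is immediate if $\tau<4L^*$. Otherwise,
$$\rho^{4L^*}\le e^{-4L^*/\tau}\le1-2L^*/\tau<1-2\gamma_{L^*},$$
and (ii) applies with $T=6L^*$. $\square$

The constants in (iii) do not depend on the number of players, states or equilibria.

### 2.4 Counting equilibria

Define the overlap of two equilibria over $L$ periods as
$$\alpha_L(m,m')\equiv\sum_{|w|=L}\min\{P_m(w),P_{m'}(w)\}.$$
Link $m$ and $m'$ when $\alpha_L(m,m')\ge\eta$, and let $n_L(\eta)$ be the number of connected components of this graph.

**Lemma 4.** *If $n_L(\eta)=1$, then $\gamma_L\ge\underline\varphi\,\eta/M$.*

*Proof.* Take a path $m_0,\dots,m_J$ without repeated vertices from a minimizer of $a$ to a maximizer. Each vertex lies on at most two of its edges. Also $(x-b)^2+(y-b)^2\ge(x-y)^2/2$. Hence, for any word $w$ and any number $b$,
$$\sum_m\varphi(m)P_m(w)(a(m)-b)^2\ge\frac{\underline\varphi}4\sum_{j=1}^J\min\{P_{m_{j-1}}(w),P_{m_j}(w)\}\,\big(a(m_j)-a(m_{j-1})\big)^2.$$
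Set $b=E[a\mid W^L=w]$ and sum over $w$. The Cauchy–Schwarz inequality gives
$$E\,\mathrm{Var}(a\mid W^L)\ge\frac{\underline\varphi\,\eta}{4M}(\max a-\min a)^2.$$
Finally, $\mathrm{Var}(a)\le(\max a-\min a)^2/4$. $\square$

The next lemma is a testable implication of having fewer than $n$ equilibria. Any rule that sorts markets into $n$ sizable classes must sometimes change its verdict when its window moves by one period.

**Lemma 5.** *Let $Y_t\equiv y(W_t,\dots,W_{t+T-2})\in\{1,\dots,n\}$. In any DGP with fewer than $n$ equilibria and persistence at most $\rho$,*
$$\Pr\{Y_1\ne Y_2\}\ \ge\ \frac{\min_j\Pr\{Y_1=j\}}{2(T+\tau)}.\tag{4}$$

*Proof.* Let $\ell\equiv T-1+\lceil\tau\rceil\le T+\tau$. Fix an equilibrium, and let $q_j$ be the probability of $Y_1=j$ under it. Since $\rho^{\lceil\tau\rceil}\le1/2$, Lemma 1 bounds the probability of $Y_1=Y_{1+\ell}=j$ by $q_j^2+q_j(1-q_j)/2$. The probability of $Y_1\ne Y_{1+\ell}$ under this equilibrium is therefore at least
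$$\tfrac12\Big(1-\sum_jq_j^2\Big)\ge\tfrac12\Big(1-\max_jq_j\Big).$$

Choose one most likely class for each equilibrium. Some class $j_0$ is never chosen, so $1-\max_jq_j\ge q_{j_0}$ in every equilibrium. Averaging gives $\Pr\{Y_1\ne Y_{1+\ell}\}\ge\Pr\{Y_1=j_0\}/2$. By stationarity and a union bound, the left side is at most $\ell\Pr\{Y_1\ne Y_2\}$. $\square$

**Proposition 2.** *Under Assumption 1, for every $T\ge2$,*
$$n_{T-1}(\eta_-)\le N_T(\rho)\le n_{T-1}(\eta_+),\qquad \eta_-\equiv\frac{\underline\varphi}{8M(T+\tau)},\quad \eta_+\equiv\frac{12MT}{\underline\varphi(1-\rho_0)\tau}.$$

*Proof.* For the upper bound, condition on a component at threshold $\eta_+$. If it has several members, Lemma 4 implies (2), and Proposition 1(i) replaces them with one equilibrium. Keep singleton components as they are. Place the resulting processes on disjoint sets of unobserved states and apply Lemma 2. Selecting each with the total probability of its component reproduces the law of $W^T$.

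For the lower bound, let $y(w)$ be the component, at threshold $\eta_-$, of a maximizer of $m\mapsto P_m(w)$. If $m'$ lies outside the component of $m$, then
$$P_m\{w:P_{m'}(w)\ge P_m(w)\}\le\alpha_{T-1}(m,m')<\eta_-.$$
So $y$ errs with probability at most $M\eta_-$ under each equilibrium. Under the true law, therefore,
$$\Pr\{Y_1\ne Y_2\}\le2M\eta_-=\frac{\underline\varphi}{4(T+\tau)},\qquad\min_j\Pr\{Y_1=j\}\ge\underline\varphi(1-M\eta_-)>\frac{\underline\varphi}2.$$
These probabilities depend only on the law of $W^T$, and they violate (4). $\square$

When several components remain, the equilibria in the upper-bound construction differ through their steady states. This is the only step that uses the convention of counting steady states separately. It plays no part in deciding whether $N_T(\rho)=1$.

The two thresholds have the same exponential order in short panels. To exploit this, we add a condition on the true DGP. Competing DGPs remain unrestricted.

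**Assumption 2.** The true state space is finite, $f(s'\mid s,d)\ge\underline f>0$ for all $s,s',d$, and the $M$ equilibria imply distinct laws of $(W_t)_{t\ge1}$.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold. For $m\ne m'$, the Chernoff information*
$$C(m,m')\equiv-\lim_{L\to\infty} L^{-1}\log\alpha_L(m,m')$$
*exists and lies in $(0,\infty)$. Fix $c>0$ different from all $C(m,m')$, and let $T=\lfloor c^{-1}\log\tau\rfloor$. For all $\rho$ close enough to one, $N_T(\rho)$ is the number of components of the graph that links $m$ and $m'$ when $C(m,m')<c$. In particular,*
$$\lim_{\rho\to1}\frac{T^*(\rho)}{\log\tau}=\frac1{C^*},\qquad C^*\equiv\max_{\emptyset\ne A\subsetneq\{1,\dots,M\}}\ \min_{m\in A,\ m'\notin A}C(m,m').$$

*Proof.* The probability of each state lies in $[\underline f,1]$, both unconditionally and given any past outcomes. Hence, for all words $u$ and $u'$,
$$\underline f\,P_m(u)P_m(u')\le P_m(uu')\le\underline f^{-1}P_m(u)P_m(u').$$
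The first inequality makes the positive sequence $\underline f\alpha_L$ supermultiplicative. By Fekete's lemma, the limit exists and is finite.

Let $B_L\equiv\sum_{|w|=L}\sqrt{P_m(w)P_{m'}(w)}$, so that $\alpha_L\le B_L\le\sqrt{2\alpha_L}$. The second inequality makes $B_L/\underline f$ submultiplicative. The two outcome laws are ergodic and distinct, hence mutually singular, so $\alpha_L\to0$. Then $B_L<\underline f$ for some $L$, and $B_L$ decays exponentially. Thus $C(m,m')>0$.

As $\rho\to1$, we have $\alpha_{T-1}(m,m')=\tau^{-C(m,m')/c+o(1)}$ and $\eta_\pm=\tau^{-1+o(1)}$. Both graphs in Proposition 2 therefore eventually equal the stated graph. That graph is connected exactly when $c>C^*$. The last claim follows because $N_T(\rho)$ is monotone in $T$. $\square$

Consider a DGP that satisfies Assumptions 1 and 2 as well as the rank conditions of DT. By Lemma 4 and Proposition 1(i), its five-period law also arises from a game with a unique MPE, finite heterogeneity, and persistence below one. The DT formula returns $M$ for both games. The imitating game must violate the rank conditions, but the panel cannot show this.

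### 2.5 Extension: finite support with rank conditions

We now keep the rank conditions and ask whether three periods are necessary. As in Section 3.2 of DT, there is no $X_t$, the heterogeneity takes $K$ values, and the players are split into groups $A$ and $B$. All choice probabilities, and the probabilities of all values of $(m,\xi_t,\xi_{t+1})$, are positive. Their Assumptions 8 and 9 require the following.

- **(R1)** Each group has more than $MK$ action profiles, and its $MK$ choice distributions given $(m,\xi_t)$ are linearly independent.
- **(R2)** The $MK^2$ vectors $P_m(D_t=\cdot\mid\xi_t,\xi_{t+1})$ are linearly independent.
- **(R3)** The $MK^2$ vectors $P_m(D_{A,t-1}=\cdot\mid\xi_t)\otimes P_m(D_{B,t+1}=\cdot\mid\xi_{t+1})$ are linearly independent.

Let $\mathbf H$ be the square matrix of joint probabilities of $(D_t,D_{t+1})$. DT set this matrix aside because its mixture representation has only $MK$ components. The signs of the eigenvalues of its symmetric part nevertheless separate $M$ from $K$.

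**Proposition 4.** *(i) Under (R2), the matrix $\mathbf H+\mathbf H^\top$ has $MK$ positive and $M(K-1)$ negative eigenvalues. Hence $M$ is the difference between these two counts.*

*(ii) Under (R1), the law of $D_t$ is also generated by a single-equilibrium DGP that satisfies (R1)–(R3).*

*Proof.* (i) Let $\theta_{m\xi}\equiv\Pr\{m,\xi_t=\xi\}$ and $u_{m\xi\xi'}\equiv P_m(D_t=\cdot,\xi_{t+1}=\xi'\mid\xi_t=\xi)$. For a vector $z$, define
$$x_{m\xi}\equiv\sum_{\xi'}z^\top u_{m\xi\xi'},\qquad y_{m\xi'}\equiv\sum_\xi\theta_{m\xi}\,z^\top u_{m\xi\xi'}.$$
Conditioning on $(m,\xi_{t+1})$ gives $z^\top\mathbf Hz=\sum_mx_m^\top y_m$.

By (R2), the $M$ tables $(\theta_{m\xi}z^\top u_{m\xi\xi'})_{\xi,\xi'}$ take arbitrary values as $z$ varies. The row and column sums of a table are restricted only by having the same total. So $(x_m,y_m)_m$ ranges over the product of the hyperplanes $\{\mathbf 1^\top y_m=\theta_m^\top x_m\}$.

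The form $x_m^\top y_m$ on $\mathbb R^{2K}$ has $K$ positive and $K$ negative directions. Under this form, the hyperplane is the orthogonal complement of $(\mathbf 1,-\theta_m)$, at which the form is negative. The restriction to the hyperplane thus has $K$ positive and $K-1$ negative directions. Sum over $m$ and apply Sylvester's law of inertia.

(ii) Index the $J=MK$ pairs $(m,\xi)$ by $j$, with weights $\theta_j$ and choice distributions $q_j$. Consider the affine space of arrays of vectors $(u_{jj'})$ such that
$$\sum_{j'}u_{jj'}=q_j,\qquad\sum_j\theta_j\mathbf 1^\top u_{jj'}=\theta_{j'}.$$
A strictly positive array defines a transition law $f(j'\mid j,d)=u_{jj'}(d)/q_j(d)$ with stationary distribution $\theta$. By Lemma 2, it gives a single-equilibrium DGP with the right law of $D_t$. This DGP inherits (R1).

It satisfies (R3) if the $A$-marginals of the $J$ vectors $\sum_j\theta_ju_{jj'}$ are independent. That condition holds at the array $u_{jj'}=1\{j=j'\}q_j$.

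It satisfies (R2) if the $u_{jj'}$ are independent. There are more than $J^2$ action profiles, so we can complete the $q_j$ to an independent family with vectors $z_{jj'}$, $j'<J$, whose entries sum to zero. Put $z_{jJ}\equiv-\sum_{j'<J}z_{jj'}$. Independence then holds at $u_{jj'}=\theta_{j'}q_j+z_{jj'}$.

Each condition therefore fails only on a proper algebraic subset of the affine space. Both hold at some strictly positive array near $u_{jj'}=\theta_{j'}q_j$. $\square$

Part (i) does not use the steady-state assumption.

### 2.6 Related literature

Luo, Xiao and Xiao (2022) identify dynamic games with multiple equilibria and discrete heterogeneity from four periods, under rank conditions. Hu and Shum (2012) allow continuous heterogeneity, but their injectivity conditions require correspondingly rich observables. Otsu, Pesendorfer and Takahashi (2016) and Bugni, Bunting and Ura (2020) test homogeneity across markets when the observed process is itself Markov.

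It is classical that a stationary law on $T$ periods extends to a Markov chain of order $T-1$; see Goldstein, Kuna, Lebowitz and Speer (2017). This already suggests that some bound on persistence is needed. The state of that extension is a sliding window, so for $T\ge3$ its persistence is one. Lemma 3 supplies an extension whose persistence nearly attains the limits implied by Lemmas 1 and 5.

Building stationary processes by posterior resampling is an idea of Pitt, Chatfield and Walker (2002). The quantity $\gamma_L$ is the spectral gap of the Gibbs sampler on $(m,W^L)$ (Liu, Wong and Kong, 1994). Lemmas 4 and 5 adapt standard path and bottleneck arguments for Markov chains (Levin and Peres, 2017). Proposition 4(i) rests on a balance between flows into and out of each mixture component. Gupta, Kumar and Vassilvitskii (2016) use related identities to recover mixtures of observed chains from three periods.

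## 3 Adjacent Games Needed in the Static Test

### 3.1 The model

Each independent cluster consists of $T$ static binary games, ordered in time or along a line. The games share the same covariates, which we suppress.

The alternatives are those satisfying the Same Equilibrium Selection condition of DT. A cluster draws one of finitely many equilibria $m$, and given $m$ the profiles $D_1,\dots,D_T$ are independent and identically distributed. Types may be correlated within a game. Let $p_m$ be the probability that player 1 chooses action 1. The DT covariance between that player's choices in two games equals $\mathrm{Var}(p_m)$.

Under the null there is a single equilibrium, but types are correlated across games through game-level heterogeneity $\xi_t$. This is an exogenous stationary Markov process with persistence at most $\rho$. The null is thus the model of Section 2.1 with $\beta=0$ and no feedback from actions to states.

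Let $T^*(v,\rho)$ be the smallest $T$ at which no alternative with $\mathrm{Var}(p_m)\ge v$ has the same law of $D^T$ as a null DGP. The DT test shows that two games suffice when $\rho=0$.

### 3.2 Matching upper and lower bounds

Lemma 3 applies only when $T$ is smaller than $\tau$. Longer clusters need a second construction.

**Lemma 6.** *Let $P$ be a mixture of two i.i.d. laws $P_1,P_2$ on a finite set. Suppose $\rho\in(0,1)$ and their overlap satisfies $\alpha_L\ge1-\rho^{2L}$. Then some function of a finite stationary Markov chain with persistence at most $\rho$ has law $P$ over $L+1$ periods.*

*Proof.* Let $\kappa\equiv\rho^2$. Define the probability $\nu\equiv\min\{P_1,P_2\}/\alpha_L$ on words of length $L$. For a shorter word $u$, let $\nu(u)$ be the probability of the prefix $u$. For $1\le|w|\le L+1$, define $\mu(w)$ by

$$P(w)=\kappa^{|w|-1}\mu(w)+(1-\kappa)\sum_{w=uu'}\kappa^{|u'|-1}P(u)\,\nu(u'),\tag{5}$$

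where the sum is over splittings into two nonempty words. Since $\nu(u')\le P_m(u')/\alpha_L$ for both $m$, we have $P(u)\nu(u')\le P(w)/\alpha_L$. The second term in (5) is therefore at most $(1-\kappa^L)P(w)/\alpha_L\le P(w)$. So $\mu\ge0$.

Let $1\le|w|\le L$. Apply (5) to $wy$ and sum over the letter $y$, and then do the same for $yw$. Comparing each result with (5) for $w$ gives

$$\sum_y\mu(wy)=\mu(w),\qquad \kappa\sum_y\mu(yw)+(1-\kappa)\nu(w)=\mu(w).\tag{6}$$

As $\mu=P$ on single letters, $\mu$ is a probability on words of each length.

The chain lives on words $w$ of length $L$ with $\mu(w)>0$. With probability $1-\kappa$ it renews, drawing a new word from $\nu$. Otherwise it appends $y$ with probability $\mu(wy)/\mu(w)$ and drops the first letter; call this kernel $\Pi$. By (6), $\mu$ is stationary. The output is the first letter of the state.

Consider $n\le L+1$ consecutive outputs. Given no renewal, their law is $\mu$. With probability $(1-\kappa)\kappa^{k-1}$, the last renewal occurs just before the last $k<n$ outputs. These then have law $\nu$ and are independent of the earlier outputs. The output law thus satisfies recursion (5), and equals $P$ by induction on $n$.

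Finally, (6) gives $\kappa\,\mu\Pi\le\mu$. For $h$ with mean zero, the conditional expectation of $h$ at the next state has variance
$$\kappa^2\,\mathrm{Var}_\mu(\Pi h)\le\kappa^2E_{\mu\Pi}[h^2]\le\kappa E_\mu[h^2].$$
So the persistence is at most $\sqrt\kappa=\rho$. $\square$

**Proposition 5.** *Let $1/2\le\rho<1$ and $0<v\le1/48$. Then*
$$\frac{\Psi}{750}\le T^*(v,\rho)\le8\Psi,\qquad\Psi\equiv\tau\log\Big(1+\frac1{\sqrt{v\tau}}\Big).$$
*The lower bound holds for two-player games, against null games with finite heterogeneity and a unique equilibrium at each state.*

*Proof.* Write $z\equiv(v\tau)^{-1/2}$.

**Step 1: upper bound.** Let $L\equiv\lceil\tau\min\{1,z\}\rceil$ and $k\equiv\lceil2\Psi\rceil$. In a cluster of $2L+k$ games, let $U$ and $V$ be player 1's average choices in the first and the last $L$ games. Under the alternative, their covariance is $\mathrm{Var}(p_m)$ and their common variance is at most $\mathrm{Var}(p_m)+1/(4L)$. Since $1/(vL)\le\max\{z,z^2\}$,
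$$\mathrm{Corr}(U,V)\ge\Big(1+\frac1{4vL}\Big)^{-1}>(1+z)^{-2}\ge\rho^k.$$
This violates Lemma 1. Because $\Psi\ge\tau\min\{1,z\}\log2>1$, we have $2L+k\le5\Psi+3\le8\Psi$.

**Step 2: a family of alternatives.** Let $p_1<\dots<p_M$ be equally spaced from $\frac12-\sqrt{3v}$ to $\frac12+\sqrt{3v}$, and equally likely. They lie in $[\frac14,\frac34]$, and their variance is $v(M+1)/(M-1)\ge v$.

Give each of two players the payoff $D_j+\epsilon_i$ from action 1 and zero from action 0. Let the $-\epsilon_i$ be independent, with a distribution function $\Phi$ that has a bounded density and satisfies $\Phi(p_m)=p_m$ for all $m$. Each $p_m$ is then the choice probability in a symmetric monotone equilibrium.

The Kullback–Leibler divergence between Bernoulli laws with $p,p'\in[\frac14,\frac34]$ is at most $\frac{16}3(p-p')^2$. Pinsker's inequality, applied to $2L$ choices, gives

$$1-\alpha_L(m,m+1)\le\frac{8\sqrt{vL}}{M-1}.\tag{7}$$

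**Step 3: making the heterogeneity exogenous.** Generate each choice by drawing a binary signal with mean $(p_m-\delta)/(1-2\delta)$ and flipping it with probability $\delta$. Any strict inequality for the overlaps of the choices also holds for the signals when $\delta>0$ is small.

Suppose a function $(y_1(\xi_t),y_2(\xi_t))$ of a finite stationary chain has the $T$-period law of the signals. Assign player $i$ the choice probability $\delta+(1-2\delta)y_i(\xi_t)$. Lemma 2 then gives a game with exogenous heterogeneity and the true law of $D^T$. So it suffices to imitate the signals by a chain with persistence at most $\rho$.

**Step 4: many equilibria.** Let $2\le T\le\tau\min\{1,z\}/250$, and take $M=1+\lceil16\sqrt{vT}\rceil$. By (7), neighboring overlaps at length $T-1$ exceed $1/2$. Lemma 4 gives $\gamma_{T-1}\ge1/(2M^2)$ for the signals. Since $M^2\le8+512vT$,
$$24TM^2\le192\,T+12288\,vT^2\le\tau.$$
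So (2) holds with $\rho_0=0$. Apply Lemma 3 with both $S_t$ and $W_t$ equal to the pair of signals. A single game can always be imitated, so in all cases
$$T^*(v,\rho)\ge\tau\min\{1,z\}/250.\tag{8}$$

**Step 5: two close equilibria.** Take $M=2$ and $1\le L\le\frac\tau5\log(z/8)$. We have $L<\tau e^{2L/\tau}$, and $\rho\ge e^{-2/\tau}$ because $\rho\ge1/2$. By (7),
$$1-\alpha_L<8z^{-1}e^{L/\tau}\le e^{-4L/\tau}\le\rho^{2L}.$$
Lemma 6 imitates the signals for $L+1$ games. Hence
$$T^*(v,\rho)\ge\tfrac\tau5\log(z/8).\tag{9}$$

If $z\le16$, then $\log(1+z)\le3\min\{1,z\}$, and (8) gives the lower bound. If $z>16$, then $(z/8)^5\ge1+z$, and (9) gives $T^*(v,\rho)\ge\Psi/25$. $\square$

For fixed $v$, the worst case grows like $\sqrt\tau$, against $\log\tau$ in Proposition 3. Step 4 explains the difference. With many closely spaced equilibria, the unobserved label can drift between the extremes in steps too small to be seen.

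### 3.3 Relation to literature

The covariance test originates in de Paula and Tang (2012), where types are independent within a game. Aguirregabiria and Mira (2019) allow discrete heterogeneity and distinguish it from equilibrium selection through exclusion restrictions on payoffs. We impose no such restrictions, and our lower bounds need not survive them. DT conclude by suggesting that independence across adjacent games might be relaxed. Proposition 5 gives the cost of doing so when only the persistence of the dependence is bounded. Lemma 6 inverts the last-renewal decomposition of a split Markov chain (Nummelin, 1978).

### 3.4 Numerical example

Consider two equally likely equilibria in which two players independently choose action 1 with probability $0.3$ or $0.7$. The DT covariance is $0.04$, and the Chernoff information per game is $C^*=-\log0.84$.

Table 1. Number of adjacent games

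| | $\rho=0.9$ | $\rho=0.99$ | $\rho=0.999$ |
|---|---|---|---|
| Too few for any test | 3 | 7 | 15 |
| Enough using one choice at each end | 20 | 185 | 1834 |
| Enough using a majority vote at each end | 14 | 33 | 56 |
| Leading term $\log\tau/C^*$ | 13.2 | 26.4 | 39.6 |

The first row applies Lemma 6 and Step 3 with the exact binomial overlaps. The second applies Lemma 1 to the correlation $0.16$ between two single choices. The third takes the majority of $2L-1$ choices in each end block, with $L=4$, $11$ and $22$. The correlation between the two majorities is $(1-\alpha_L)^2$.

## 4 Concluding Remarks

The short panels in de Paula and Tang (2020) owe their power to independence or to rank conditions. Under their rank conditions without observed states, the panel can be cut to two periods and no further. Under a bound on persistence alone, a single equilibrium can imitate several exactly. For steady-state games with finitely many states and positive probabilities, the imitation lasts about $\log\tau/C^*$ periods as $\rho\to1$.

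These results concern identification. We have not determined how many markets are needed once the panel is long enough. The constants in Propositions 1 and 5 are not optimized, and Proposition 1 does not determine the horizon of a given DGP when that horizon exceeds $\tau$.
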